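\documentclass[12pt]{article}
\usepackage{fullpage,setspace,natbib,booktabs}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\tilde{\widetilde}
\def\hat{\widehat}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Minimal Size of a Sketch that Preserves\\ Robust Standard Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression on randomly projected data can be analyzed with homoskedastic standard errors, but it has only the precision of the sketch. This paper asks how large a sketch must be to return the robust standard errors of the \emph{full} sample after one pass over the data. For least squares with $p$ regressors, we show that recovering White's covariance matrix of $r$ coefficients to relative accuracy $\eps$ takes
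\[
\min\{rp^2/\eps^2,\ \sqrt r\,p^{5/2}/\eps,\ p^4\}
\]
bits, up to logarithmic factors. The lower bound applies to every one-pass method. The middle rate is attained by sampling rows and randomly projecting the sampling error, written in the coordinates of the sample itself. We also determine the minimal size for two-stage least squares, for Newey--West standard errors at every bandwidth, and for clustered standard errors, where it depends on whether the file is sorted by cluster.
\end{abstract}

\onehalfspacing

\section{Introduction}

When a data set is too large to keep, or can be read only once, regressions must be run on a summary of it. A common summary is a sketch $(\Pi y,\Pi X)$, where $\Pi$ is a random $m\times n$ matrix \citep{sarlos}. Inference from such sketches is studied by \citet{ahfock} and \citet{wzd}, among others. \citet{leeng} show that when $\Pi$ is a random projection, the sketched least squares (OLS) and two-stage least squares (2SLS) estimates have the homoskedastic asymptotic variance even if the errors are heteroskedastic. Robust standard errors can then be dispensed with, but confidence intervals have length of order $m^{-1/2}$ instead of $n^{-1/2}$.

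The point estimate does not force this loss. The full sample OLS estimate and its homoskedastic standard errors are functions of $O(p^2)$ running sums. The obstacle is the robust variance of \citet{white}, which weights each row by a squared residual that is unknown until the last row has been read. Existing methods read the data twice \citep{clarke}, rely on the regressors taking few distinct values \citep{wong}, or use memory of order $p^4$, as the \texttt{biglm} package does \citep{lumley}. It is natural to ask how large a sketch has to be if it is to preserve the robust standard errors.

This paper gives the answer up to logarithmic factors, jointly in the dimensions, the accuracy and the number of coefficients of interest. For a single OLS coefficient there are three regimes. A random projection of the scores is optimal when $\eps\ge p^{-1/2}$, and storing all fourth moments is optimal when $\eps\le p^{-3/2}$. In between, both are beaten by a scheme that combines random sampling with random projection, whose size grows like $1/\eps$ and not $1/\eps^2$. For the whole covariance matrix, the combined scheme is optimal whenever $\eps\ge1/p$. We obtain equally sharp results for 2SLS and for the usual corrections for serial correlation and clustering.

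The closest theory concerns data structures for quadratic forms \citep{andoni} and for the norms $\norm{Ax}_s$ of a matrix $A$ with $d$ columns \citep{lww}. For $s=4$ and constant accuracy, \citet{lww} show that about $d^2$ bits are necessary and sufficient for one query and that $d^3$ are necessary for all queries. They also note that about $d^4$ bits give exact answers. Those lower bounds are for constant $\eps$, and the data structure may be built with the whole matrix in view. Our lower bounds borrow two of their devices: nearly orthogonal rows, and heavy rows appended to steer a regression. Our sampling step is the online row sampling of \citet{cmp}, with the counting argument of \citet{wy}. Correcting a coarse approximation by a randomized estimate of the remainder is a known way to obtain a $1/\eps$ rate \citep{js,meyer}. The new step in our scheme is a representation of the remainder that can be accumulated in one pass.

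We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, $A^+$ for the pseudo-inverse, and $\preceq$ for the positive semidefinite order. The $j$-th unit vector is $\iota_j$, and $[n]=\{1,\ldots,n\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\section{Sketching the Robust Variance of Least Squares}\label{sec:ols}

Given rows $(y_i,X_i)$ with $X_i\in\mathbb R^p$, let $\hat\beta=(X^TX)^{-1}X^Ty$ and $\hat e=y-X\hat\beta$. White's covariance matrix is
\[
\hat V:=(X^TX)^{-1}\Big(\sum_i\hat e_i^2X_iX_i^T\Big)(X^TX)^{-1}.
\]
For $r\in[p]$, let $\hat V_{[r]}$ be its leading $r\times r$ block. A $t$ test needs $r=1$, and a Wald test of $r$ coefficients needs the whole block. We seek a matrix $\tilde V$ such that
\begin{equation}\label{goal}
(1-\eps)\hat V_{[r]}\preceq\tilde V\preceq(1+\eps)\hat V_{[r]}.
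\end{equation}
Sketches of the usual form cannot guarantee this, however they are processed.

\begin{proposition}\label{prop:linear}
Let $p=1$, $n\ge6$, and let $\Pi$ be a random $m\times n$ matrix drawn independently of the data. Suppose that a function of $(\Pi,\Pi y,\Pi X)$ satisfies \eqref{goal} with $\eps=1/2$ and probability at least $9/10$, for all $y,X\in\mathbb R^n$ with $X\neq0$. Then $m\ge n/3$.
\end{proposition}

We therefore allow a sketch to be any summary that can be maintained in one pass.

\begin{assumption}\label{model}
\begin{itemize}
\item[(i)] The data are fixed. There are at most $n$ rows, their entries are integers bounded by $M$ in absolute value, and $X^TX$ is non-singular.
\item[(ii)] The rows are read once, in the order given. The sketch is the string of bits carried from one row to the next, and its size is the length of this string. The updates may be randomized and are otherwise unrestricted.
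\item[(iii)] For every such data set, the matrix $\tilde V$ computed from the final sketch satisfies \eqref{goal} with probability at least $9/10$.
\end{itemize}
\end{assumption}

Part (i) says that the data are recorded to finite precision. A \emph{word} will mean $O(\log(nM))$ bits. We say that the minimal size is \emph{of order} $f$ if every sketch satisfying the assumption has at least $cf$ bits and some such sketch has at most $Cf\log^3(nM)$ bits.

\begin{theorem}\label{thm:ols}
There are absolute constants $\eps_0,C_0>0$ with the following property. Let $p\ge8$, $r\in[p]$, $0<\eps\le\eps_0$ and $n,M\ge(p/\eps)^{C_0}$. Under Assumption~\ref{model}, the minimal size is of order
\[
\min\Big\{\frac{rp^2}{\eps^2},\ \frac{\sqrt r\,p^{5/2}}{\eps},\ p^4\Big\}.
\]
In particular, it is of order $\min\{p^3/\eps,\,p^4\}$ for the whole matrix $\hat V$.
\end{theorem}

The proof is in the Appendix, and we outline it here. For the upper bound, put
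\[
\phi_i:=X_i\otimes(y_i,X_i^T)^T\in\mathbb Z^D,\qquad D:=p(p+1),\qquad\Psi:=\sum_i\phi_i\phi_i^T .
\]
Then
\begin{equation}\label{lift}
\hat V_{[r]}=R^T\Psi R,\qquad R:=\big[(X^TX)^{-1}(\iota_1,\ldots,\iota_r)\big]\otimes(1,-\hat\beta^T)^T .
\end{equation}
The matrix $R$ is available at the end of the pass from the exact second moments, and it does not depend on the random numbers used by the sketch. It is thus enough to approximate $\Psi$ on one $r$-dimensional subspace that is revealed last. Storing $\Psi$ takes $D^2$ words, and projecting the $\phi_i$ takes about $rD/\eps^2$. The middle rate exploits the fact that $\phi_i$ has $D$ entries but can be stored in $p+1$ words.

For the lower bound, we hide $k$ bits in each of $N$ rows and give each row a random key. By appending $O(p)$ further rows, one can make the standard errors report $r$ of the bits stored under any chosen key. The addressed row contributes about as much to the variance as $p^2$ of the others, and the $r$ bits account for a fraction $\sqrt{r/k}$ of its contribution. They are legible at accuracy $\eps$ if $k\lesssim r/\eps^2$ and $N\lesssim p^2\sqrt{r/k}/\eps$. A row holds at most about $p$ bits in this way, and interference between rows requires $Nk\lesssim p^4$. Maximizing $Nk$ under these constraints gives the three terms.

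\section{The Sketching Schemes}\label{sec:schemes}

In this section $\phi_1,\ldots,\phi_T\in\mathbb Z^D$ are arbitrary, $\Psi=\sum_t\phi_t\phi_t^T$, and $R$ is a fixed $D\times r$ matrix with $r\le D$. A number $\Lambda\ge\max\{3,2\tr\Psi\}$ is known in advance. A word has $O(\log(TD\Lambda/\eps))$ bits, which agrees with the earlier usage in all our applications. A \emph{sign projection} with $m$ rows is a matrix whose entries equal $\pm m^{-1/2}$ with equal probability and are $Cr$-wise independent. It can be generated from a seed of $O(r)$ words.

\subsection{Random Projection of the Scores}\label{sec:rp}

Let $\Pi$ be an $m\times T$ sign projection. Maintain $S:=\sum_t(\Pi\iota_t)\phi_t^T$, and report $(SR)^T(SR)$. With $m=\lceil Cr/\eps^2\rceil$, this is within a factor $1\pm\eps$ of $R^T\Psi R$ with probability at least $9/10$, and it uses $O(rD/\eps^2)$ words. The guarantee is the standard subspace embedding property \citep{sarlos}, recalled in Appendix~\ref{app:upper}. In a regression, the rows of $\sqrt m\,SR$ are draws from the score bootstrap of \citet{ks}, prepared before $\hat\beta$ is known.

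\subsection{Random Sampling with a Projected Remainder}\label{sec:hybrid}

A weighted sample of the $\phi_t$ gives an approximation $\tilde\Psi$ to $\Psi$. We would like to project the sampling error $\Psi-\tilde\Psi$ as well. That error is small only after it has been standardized by $\Psi^{-1/2}$. This matrix is unknown during the pass, and the standardization cannot be applied once the error has been projected. The remedy is to express each new vector as a linear combination of those already sampled. The sample only grows, so the expression stays valid to the end.

Fix $K\ge1$ and let $N_0:=\lceil6KD\log\Lambda\rceil$. Let $\Phi_t$ be the $N_0\times D$ matrix whose rows are the weighted vectors kept up to time $t$, followed by rows of zeros. Put $\tilde\Psi_t:=\Phi_t^T\Phi_t$. Zero vectors are skipped, and any other $\phi_t$ is treated as follows.
\begin{itemize}
\item[1.] If $\phi_t$ is outside the range of $\tilde\Psi_{t-1}$, set $\omega_t:=1$. Otherwise set
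\[
\tau_t:=\phi_t^T\tilde\Psi_{t-1}^+\phi_t,\qquad
\omega_t:=\max\{1,\lfloor(K\tau_t)^{-1/2}\rfloor\},\qquad
c_t:=\Phi_{t-1}\tilde\Psi_{t-1}^+\phi_t .
\]
\item[2.] Draw $\eta_t\in\{0,1\}$ with $\Pr(\eta_t=1)=\omega_t^{-2}$. If $\eta_t=1$, append the row $\omega_t\phi_t^T$ to the sample. Declare failure if this makes $\tr\tilde\Psi_t>\Lambda$.
\item[3.] If $\omega_t\ge2$, add $(1-\eta_t\omega_t^2)\,\Pi\vect(c_tc_t^T)$ to a vector of $m$ counters, where $\Pi$ is an $m\times N_0^2$ sign projection independent of the sampling.
\end{itemize}
Let $\Phi:=\Phi_T$ and
\[
\Delta:=\sum_{t:\,\omega_t\ge2}(1-\eta_t\omega_t^2)\,c_tc_t^T .
\]
The vector $c_t$ is supported on rows kept before time $t$. Hence $\Phi^Tc_t=\phi_t$, and also $\norm{c_t}^2=\tau_t$. This gives the exact identity
\begin{equation}\label{identity}
\Psi=\Phi^T(I+\Delta)\Phi .
\end{equation}
The counters hold $\Pi\vect\Delta$. Let $\tilde\Delta$ be the symmetric part of the matrix whose vectorization is $\Pi^T\Pi\vect\Delta$, and report
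\[
\tilde V:=(\Phi R)^T(I+\tilde\Delta)(\Phi R).
\]

\begin{theorem}\label{thm:hybrid}
Let $0<\eps\le1/2$, and suppose that each $\phi_t$ arrives with a description of $\ell$ words. Take
\[
K=\max\{6\log(100D),\ \sqrt{r/\ell}/\eps\},\qquad m=\big\lceil Cr\{1+N_0/(K\eps)^2\}\big\rceil .
\]
With the counters suitably rounded, the scheme stores
\[
O\big(\{D\ell\log(2D)+D\sqrt{r\ell}/\eps\}\log\Lambda\big)
\]
words, and $(1-\eps)R^T\Psi R\preceq\tilde V\preceq(1+\eps)R^T\Psi R$ with probability at least $9/10$.
\end{theorem}

Apart from logarithms, the sample costs $KD\ell$ words and leaves a remainder with $\norm\Delta_F^2\approx D/K$. Projecting the remainder costs $rD/(K\eps^2)$ words, and the choice of $K$ balances the two. For OLS, $\ell=p+1$, which gives the middle rate in Theorem~\ref{thm:ols}. No condition number enters the bound.

\section{Two-Stage Least Squares and Dependent Errors}\label{sec:2sls}

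Now let each row also contain $q\ge p$ instruments $Z_i$. Assumption~\ref{model}(i) is modified to require that $Z^TZ$ and $X^TP_ZX$ be non-singular, where $P_Z=Z(Z^TZ)^{-1}Z^T$. The 2SLS estimate is $\hat\beta=H^TZ^Ty$, with
\[
H:=(Z^TZ)^{-1}Z^TX(X^TP_ZX)^{-1}.
\]
OLS is the case $Z=X$, for which $q=p$. With $\hat e=y-X\hat\beta$, the common robust covariance matrices all have the form
\begin{equation}\label{general}
\hat V=\frac1{k_0}H^T\sum_t\Big(\sum_{i\in G_t}\hat e_iZ_i\Big)\Big(\sum_{i\in G_t}\hat e_iZ_i\Big)^TH
\end{equation}
for suitable groups of rows $G_t$.
\begin{itemize}
\item For White's estimator, the groups are single rows and $k_0=1$.
\item For the estimator of \citet{nw} with Bartlett weights $(1-|i-j|/L)_+$, the groups are the windows $G_t=\{i:t-L<i\le t\}$, including incomplete ones, and $k_0=L$.
\item For the clustered estimator \citep{lz}, each row has a label in $[n]$, a group consists of the rows with a given label, and $k_0=1$. The file is \emph{sorted} if the rows of each cluster are consecutive. In that case $L$ denotes an upper bound on the cluster size.
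\end{itemize}
We set $L=1$ in the cases where it has not been defined.

\begin{theorem}\label{thm:general}
There are absolute constants $\eps_0,C_0>0$ with the following property. Let $1\le r\le p\le q$, $q\ge8$, $0<\eps\le\eps_0$ and $n,M\ge(qL/\eps)^{C_0}$. For 2SLS, and for OLS with $q=p$, the minimal size is of order $q^2+f$, where $f$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\toprule
Covariance matrix & $f$\\
\midrule
White & $\min\{rpq/\eps^2,\ pq\sqrt{rq}/\eps,\ p^2q^2\}$\\
Clustered, sorted file & $\min\{rpq/\eps^2,\ pq\sqrt{rLq}/\eps,\ p^2q^2\}$\\
Newey--West & $\min\{rpq/\eps^2,\ pq\sqrt{rLq}/\eps,\ p^2q^2+Lq\}$\\
Clustered, unsorted file & $rpq/\eps^2$\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds hold even if the sketch can reread its random numbers free of charge.
\end{theorem}

Theorem~\ref{thm:ols} is the first line with $q=p$. The term $q^2$ is what it takes to store the second moments, and it suffices for homoskedastic standard errors. Thus $f$ measures the cost of robustness.

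The $1/\eps$ regime shrinks as the dependence lengthens. Once $L\ge p$, the middle term is never smaller than both of the others by more than a constant factor. The reason is that a group of $p$ rows is no cheaper to store than an arbitrary vector of length $pq$. On the other hand, the size never exceeds order $q^2+rpq/\eps^2$, whatever the bandwidth. When the file is not sorted by cluster, projecting the scores is optimal at every accuracy. The proof shows that this is so even if no cluster has more than two rows.

\section{Practical Inference}

When \eqref{goal} holds, any Wald statistic for the $r$ coefficients is between $(1+\eps)^{-1}$ and $(1-\eps)^{-1}$ times its full sample value. For a $t$ test, the median of $O(\log(1/\delta))$ independent sketches reduces the failure probability to $\delta$. With $p$ and $q$ fixed, $M$ polynomial in $n$, and $\eps=\delta=1/\log n$, a sketch of polylogarithmic size therefore reproduces robust inference at the $n^{-1/2}$ rate. None of the schemes uses $R$ during the pass. The contrasts, and the subsets of regressors and instruments, can be chosen afterwards, provided that the choice is independent of the random numbers in the sketch.

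For one coefficient and White's estimator, the middle term is the smallest when $p^{-1}q^{-1/2}<\eps<q^{-1/2}$. The returns to schooling application of \citet{leeng} has $p=11$ and $q=40$, for which this range is about $0.014<\eps<0.16$. This calculation ignores constants and logarithms, and we have not compared the schemes numerically.

The leverage corrections of \citet{mw} for OLS can be added at little cost when all leverages are below one. Keep each row for which $X_i^T(\sum_{j\le i}X_jX_j^T)^+X_i>\eps$. The argument of Lemma~\ref{lem:count} shows that there are $O(p\log(nM)/\eps)$ of them, and every other row has final leverage at most $\eps$. Adding the exact corrections for the kept rows to $\tilde V$ gives the corrected matrix to accuracy $O(\eps)$. The order of the size is unchanged when $\eps\ge p^{-2}$.

Two limitations should be noted. First, the lower bounds concern files whose contents and order are arbitrary. If the rows are i.i.d.\ and the specification is fixed in advance, residuals from a pilot estimate give a consistent White matrix with $O(p^2)$ running sums. Second, our measure of size excludes running time and the scratch space used within an update. In exact arithmetic, conjugate gradients find $c_t$ from the stored rows with $O(D+N_0)$ further numbers, so no $D\times D$ matrix has to be formed. We have not tried to make the updates fast.

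\appendix

\section{Appendix: Proofs of the Upper Bounds}\label{app:upper}

We use three known results.

\begin{lemma}[Theorem 2.2 of \citet{cw}]\label{lem:jl}
Let $\delta,\gamma\in(0,1/2]$ and $m\ge C\delta^{-2}\log(1/\gamma)$. Let $\Pi$ have $m$ rows and $C\log(1/\gamma)$-wise independent entries, uniform on $\{\pm m^{-1/2}\}$. For fixed vectors $a$ and $b$, we have $|a^T\Pi^T\Pi b-a^Tb|\le\delta\norm a\norm b$ with probability at least $1-\gamma$.
\end{lemma}

\begin{lemma}[Lemmas 5.2 and 5.4 of \citet{vershynin}]\label{lem:net}
The unit sphere of a Euclidean space of dimension at most $r$ contains a set $\mathcal N$ of at most $9^r$ points such that $\sup_{\norm x=1}|Q(x)|\le2\max_{x\in\mathcal N}|Q(x)|$ for every quadratic form $Q$.
\end{lemma}

\begin{lemma}[Theorem 1.2 of \citet{tropp}]\label{lem:freedman}
Let $Y_t$ be a martingale of symmetric $D\times D$ matrices with $Y_0=0$, whose increments have largest eigenvalue at most $b$. Suppose that the sum of the conditional expectations of the squared increments is almost surely $\preceq\sigma^2I$. Then
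\[
\Pr\{\lambda_{\max}(Y_t)\ge1\text{ for some }t\}\le D\exp\{-1/(2\sigma^2+2b/3)\}.
\]
\end{lemma}

The claim in Section~\ref{sec:rp} follows from the first two. Take $\mathcal N$ in the column space of the $T\times r$ matrix with rows $\phi_t^TR$, and apply Lemma~\ref{lem:jl} with $a=b\in\mathcal N$, $\delta=\eps/2$ and $\gamma=9^{-r}/10$.

The next lemma adapts the proof of Theorem 1.5 of \citet{wy}.

\begin{lemma}\label{lem:count}
As long as $\tr\tilde\Psi_t\le\Lambda$, at most $N_0$ vectors have been kept.
\end{lemma}

\begin{proof}
Consider the product of the non-zero eigenvalues of $\tilde\Psi_t$. It starts at one and is at most $\Lambda^D$. A kept vector that increases the rank multiplies it by the squared distance of that vector from the span of the earlier ones. There are at most $D$ such vectors. The product of their factors is the Gram determinant of linearly independent integer vectors, so it is at least one.

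Any other kept vector multiplies the product by $1+\omega_t^2\tau_t\ge1+1/(4K)\ge e^{1/(5K)}$. There are therefore at most $5KD\log\Lambda$ of those, and $D+5KD\log\Lambda\le N_0$.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $K\ge6\log(100D)$. With probability at least $0.98$, failure is not declared, $\Phi^T\Phi\preceq2\Psi$, and $\norm\Delta_F^2\le\nu^2:=100(N_0+1)/K^2$.
\end{lemma}

\begin{proof}
Let $\theta$ be the first $t$ at which $\tilde\Psi_t\not\preceq2\Psi$, with $\theta=\infty$ if there is none. Since $2\tr\Psi\le\Lambda$, failure cannot occur before $\theta$. All sums below are over $t\le\min(\theta,T)$ with $\omega_t\ge2$. For these $t$, $\omega_t^2\tau_t\le1/K$.

Let $\psi_t:=(\Psi^+)^{1/2}\phi_t$. From $\phi_t\phi_t^T\preceq\tau_t\tilde\Psi_{t-1}\preceq2\tau_t\Psi$ we get $\norm{\psi_t}^2\le2\tau_t$. Consider the martingale $Y$ with increments $(\eta_t\omega_t^2-1)\psi_t\psi_t^T$. Their largest eigenvalues are at most $2/K$, and its predictable variation is
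\[
\sum_t(\omega_t^2-1)\norm{\psi_t}^2\psi_t\psi_t^T\preceq(2/K)I .
\]
If $\theta<\infty$, then $\lambda_{\max}(Y_\theta)>1$, because $\sum_{s\le\theta}\phi_s\phi_s^T\preceq\Psi$. By Lemma~\ref{lem:freedman}, $\Pr(\theta<\infty)\le De^{-3K/16}\le0.01$.

The sum defining $\Delta$, stopped at $\theta$, is also a martingale. Its expected squared Frobenius norm is
\[
\E\sum_t(\omega_t^2-1)\tau_t^2\le K^{-2}\,\E\sum_t\omega_t^{-2}=K^{-2}\,\E\sum_t\eta_t\le(N_0+1)/K^2,
\]
by Lemma~\ref{lem:count}. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
Condition on a sampling outcome with the properties in Lemma~\ref{lem:sample}. This fixes $\Phi$ and $\Delta$ and leaves the distribution of $\Pi$ unchanged. Take $\mathcal N$ in the column space of $\Phi R$. For each $x\in\mathcal N$, apply Lemma~\ref{lem:jl} to $\vect\Delta$ and $\vect(xx^T)$, with $\delta=\min\{1/2,\eps/(8\nu)\}$ and $\gamma=9^{-r}/100$. The stated $m$ is large enough. With probability at least $0.99$,
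\[
|x^T(\tilde\Delta-\Delta)x|\le\eps/8\quad\text{for all }x\in\mathcal N .
\]

We store $\sqrt m$ times the counters and round each increment to a multiple of $\eps/(8TN_0)$. This changes $\Pi\vect\Delta$ by at most $\eps/(8N_0)$ in norm. For a unit vector $x$, $\norm{\Pi\vect(xx^T)}\le(\sum_j|x_j|)^2\le N_0$. Rounding thus adds at most $\eps/8$ to the last display.

Now take any $v\in\mathbb R^r$ and put $x=\Phi Rv$. By \eqref{identity} and Lemma~\ref{lem:net},
\[
|v^T(\tilde V-R^T\Psi R)v|=|x^T(\tilde\Delta-\Delta)x|\le(\eps/2)\norm x^2\le\eps\,v^TR^T\Psi Rv .
\]

It remains to count words. Each scaled increment is at most $N_0\omega_t^2\tau_t\le N_0$ in absolute value, so a counter fits in a word. A non-zero integer vector has $\tau_t\ge1/\tr\tilde\Psi_{t-1}\ge1/\Lambda$, so $\omega_t$ fits in a word. The total is $O(N_0\ell+m)$ words, and substituting $K$ gives the result.
\end{proof}

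\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:ols} and~\ref{thm:general}]
Store $Z^TZ$, $Z^TX$ and $Z^Ty$ exactly, in $O(q^2)$ words. They determine $H$ and $\hat\beta$. Let
\[
\phi_t=\sum_{i\in G_t}Z_i\otimes(y_i,X_i^T)^T,\qquad D=q(p+1).
\]
As in \eqref{lift}, $k_0\hat V_{[r]}=R^T\Psi R$ with $R=[H(\iota_1,\ldots,\iota_r)]\otimes(1,-\hat\beta^T)^T$. We may take $T\le2n$ and $\Lambda=(nM)^C$.

The scheme of Section~\ref{sec:rp} is linear in the $\phi_t$. Row $i$ can be added to it on arrival, with multiplier $\sum_{t:\,i\in G_t}\Pi\iota_t$. This gives $O(rpq/\eps^2)$ words in all four cases.

In the first three cases, a buffer of the last $L$ rows produces the $\phi_t$ one at a time, each with a description of $\ell=O(Lq)$ words. The middle term matters only if it is smaller than $rpq/\eps^2$, that is, if $\eps<\sqrt{r/(Lq)}$. Then $D\ell=O(pq\sqrt{rLq}/\eps)$, and Theorem~\ref{thm:hybrid} gives the middle term.

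Finally, $\Psi$ can be stored exactly in $D^2$ words. For single rows or sorted clusters, $D$ further words hold the current $\phi_t$. For Newey--West we keep the buffer of $O(Lq)$ words.
\end{proof}

\section{Appendix: Proofs of the Lower Bounds}

\subsection{Proof of Proposition~\ref{prop:linear}}

Give each row one of two types, independently and with equal probability. A row of type 1 has $X_i\sim N(0,1)$ and $y_i=0$. A row of type 2 has $X_i=0$ and $y_i\sim N(0,1)$. Under this null distribution, $\hat V=0$ whenever $X\ne0$. Under the alternative, a uniformly chosen row $I$ is replaced by two independent standard normals. Then $\hat V>0$ almost surely if some other row has type 1. Checking whether $\tilde V=0$ shows that the two distributions of $(\Pi,\Pi y,\Pi X)$ are at total variation distance at least $0.8-3\cdot2^{-n}>2/3$.

For an upper bound on this distance, condition on $\Pi$, on $I$ and on the types of the other rows. Let $\pi_i$ be the columns of $\Pi$. Let $C_j$ be the sum of $\pi_i\pi_i^T$ over the rows $i\neq I$ of type $j$, and put $h_j=\pi_I^T(C_j+\pi_I\pi_I^T)^+\pi_I$. The distance between $N(0,C_j)$ and $N(0,C_j+\pi_I\pi_I^T)$ equals that between $N(0,1-h_j)$ and $N(0,1)$, which is at most $1-\sqrt{1-h_j}\le h_j$. The overall distance is hence at most $\E(h_1+h_2)/2$.

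The leverages of the columns of one type sum to at most $m$, and $h_j$ does not depend on the type of row $I$. Therefore $\E h_j\le2m/n$, and so $2m/n>2/3$. \qed

\subsection{Reading Bits from Standard Errors}

In each construction below, a \emph{writer} encodes independent fair signs in the first part of a file. A \emph{reader} is given the sketch at that point and supplies the remaining rows. The two share random numbers that are independent of the signs, including those used by the sketch. We use the standard bound for the index problem \citep{knr}.

\begin{lemma}\label{lem:index}
If the reader can guess a uniformly chosen one of $B$ signs with error probability at most $2/5$, then the sketch has at least $cB$ bits.
\end{lemma}

\begin{proof}
Given the shared random numbers, the mutual information between the sketch and the signs is at least the sum of its mutual informations with the individual signs. By Fano's inequality and the concavity of the binary entropy $h$, this sum is at least $B\{1-h(2/5)\}$.
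\end{proof}

Define $q_0$, $p_0$ and $r_0$ in turn as the largest powers of two satisfying
\[
q_0\le q/8,\qquad p_0\le\min\{p,q_0\},\qquad r_0\le\min\{p_0,\max(1,r-1)\}.
\]
They are at least $q/16$, $p/16$ and $r/16$. A \emph{test file} is a sequence of pairs $(u_i,w_i)\in\{0,\pm1\}^{2q_0}\times\{0,\pm1\}^{p_0}$, with cluster labels if needed, such that $\sum_iu_iw_i^T=0$. For $b\in\mathbb R^{p_0}$ let
\[
F_b:=\sum_t\Big(\sum_{i\in G_t}(b^Tw_i)u_i\Big)\Big(\sum_{i\in G_t}(b^Tw_i)u_i\Big)^T .
\]
We call a quantity \emph{polynomial} if it is at most $(qL/\eps)^C$ in absolute value. The constant $C_0$ is chosen last, so that all files constructed below respect the bounds $n$ and $M$.

\begin{lemma}\label{lem:read}
For OLS and for 2SLS, a test file of polynomial length can be encoded row by row as regression data so that the following holds. Let $b\in\mathbb Z^{p_0}$, $a\in\mathbb Z^{2q_0}$ and $A\in\mathbb Z^{2q_0\times r_0}$ have polynomial entries, and let $\alpha,\gamma\ge1$ be polynomial. From these and the sketch of the encoded file, the reader can compute a vector $\hat v$. If
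\[
a^TF_ba\le\alpha^2\quad\text{and}\quad\norm{A^TF_bA}\le\gamma^2,
\]
then $\norm{\hat v-A^TF_ba}\le5\eps\alpha\gamma$ with probability at least $4/5$.
\end{lemma}

\begin{proof}
Let $s=r_0+1$ if $r\ge2$, and $s=1$ if $r=1$. Thus $s\le r$. Let $d=q$ for 2SLS and $d=p-p_0$ for OLS. In both cases $d\ge s+2q_0$. Let $z_i\in\mathbb Z^d$ consist of $s$ zeros, then $u_i$, then zeros. For 2SLS, encode row $i$ as $Z_i=z_i$, $X_i=(w_i,0)$ and $y_i=0$. For OLS, encode it as $X_i=(z_i,w_i)$ and $y_i=0$.

We first show how to approximate $U^TF_bU$ for any $U\in\mathbb Z^{2q_0\times s}$ with polynomial entries. Pad $U$ with zero rows to a $(d-s)\times s$ matrix $U_0$. For an integer $\lambda$, put
\[
\Gamma=\begin{pmatrix}I_s&0\\-U_0&I_{d-s}\end{pmatrix},\qquad
G=\sum_iz_iz_i^T,\qquad
S=(I+\lambda^{-2}\Gamma^{-T}G\Gamma^{-1})^{-1}.
\]
Let $J_k$ be the first $k$ columns of $I_d$. Then
\[
(\lambda^2\Gamma^T\Gamma+G)^{-1}=\lambda^{-2}\Gamma^{-1}S\Gamma^{-T},\qquad
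z_i^T\Gamma^{-1}J_s=u_i^TU,\qquad\Gamma^{-T}J_s=J_s .
\]
The rows appended below receive new cluster labels where labels are needed.

For 2SLS, append $d$ rows with instrument matrix $\lambda\Gamma$, regressor matrix $J_p$ and outcome vector $J_p(b^T,0)^T$. The test file contributes nothing to $Z^TX$ or $Z^Ty$. Hence $\hat\beta=(b^T,0)^T$, the new rows have zero residuals, the old rows have residuals $-b^Tw_i$, and
\begin{equation}\label{steer}
H=\lambda^{-1}\Gamma^{-1}SJ_p(J_p^TSJ_p)^{-1}.
\end{equation}
Put $V'=k_0\lambda^2\hat V_{[s]}$.

For OLS, append $d$ rows with regressor matrix $(\lambda\Gamma,0)$ and zero outcomes. Then append $p_0$ rows with regressor matrix $(0,\lambda I)$ and outcome vector $\lambda b$. The matrix $X^TX$ is block diagonal, and
\[
\hat\beta=(0,\hat b^T)^T,\qquad\hat b=\Big(I+\lambda^{-2}\sum_iw_iw_i^T\Big)^{-1}b .
\]
The first $d$ new rows have zero residuals, and the other new rows vanish in the first $d$ coordinates. Neither contributes a score to $\hat V_{[s]}$. The first $s$ columns of $(X^TX)^{-1}$ are $\lambda^{-2}\Gamma^{-1}SJ_s$, padded with zeros. Put $V'=k_0\lambda^4\hat V_{[s]}$.

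In both cases the non-singularity conditions hold, and $V'$ would equal $U^TF_bU$ if $S$ were $I$ and $\hat b$ were $b$. Now $\norm{S-I}$ and $\norm{\hat b-b}$ are at most $\lambda^{-2}$ times a polynomial quantity, and all other factors are polynomial. A polynomial $\lambda$ therefore gives $\norm{V'-U^TF_bU}\le\eps$. By continuing the sketch over the new rows and rescaling, the reader obtains $\tilde V'$ with $(1-\eps)V'\preceq\tilde V'\preceq(1+\eps)V'$, with probability at least $9/10$.

If $r\ge2$, take $U=(a,A)$, and let $\hat v$ be the first column of $\tilde V'$ without its first entry. Since $|x^T(\tilde V'-V')x'|\le\eps(x^TV'x)^{1/2}(x'^TV'x')^{1/2}$ for all $x,x'$, the error is at most
\[
\eps+\eps(\alpha^2+\eps)^{1/2}(\gamma^2+\eps)^{1/2}\le3\eps\alpha\gamma .
\]

If $r=1$, then $A$ is a vector. Let $\alpha'=\lceil\alpha\rceil$ and $\gamma'=\lceil\gamma\rceil$. Continue two copies of the sketch with $U_\pm=\gamma'a\pm\alpha'A$, and put $\hat v=(\tilde V'_+-\tilde V'_-)/(4\alpha'\gamma')$. Both succeed with probability at least $4/5$. Since $U_+^TF_bU_++U_-^TF_bU_-\le4\alpha'^2\gamma'^2$, the error is then at most $\eps\alpha'\gamma'+\eps\le5\eps\alpha\gamma$.
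\end{proof}

We will also use the following observation. If $x\in\{\pm1\}^{r_0}$, $\sigma>0$ and
\begin{equation}\label{decode}
\norm{\hat v-\sigma x}\le\sigma\sqrt{r_0}/4,
\end{equation}
then the signs of $\hat v$ and $x$ differ in at most $r_0/16$ coordinates. Below, $c_0$ is a sufficiently small absolute constant and $\eps_0=c_0$.

\subsection{Bits Stored under Random Keys}

\begin{lemma}\label{lem:keys}
In the first three cases of Theorem~\ref{thm:general}, the size is at least
\[
c\min\{rpq/\eps^2,\ pq\sqrt{rLq}/\eps,\ p^2q^2\}.
\]
\end{lemma}

\begin{proof}
\emph{Parameters.} Let $\bar g$ be the largest power of two not exceeding $\max\{1,\min(L,p_0)/2\}$. Let $\kappa$ be the largest power of two not exceeding $\min\{\bar gq_0,\,c_0^2r_0/\eps^2\}$. Then $\kappa\ge r_0$. Put $k=\min(\kappa,q_0)$, $g=\kappa/k\le\bar g$, and
\[
N=1+\big\lfloor c_0\min\{p_0q_0\sqrt{r_0/\kappa}/\eps,\ p_0^2q_0^2/\kappa\}\big\rfloor .
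\]

\emph{The file.} There are $N$ units, each holding $\kappa=gk$ signs. If $\min(L,p_0)\ge2$, a unit has consecutive rows $j=0,\ldots,g$, and we set $\mathcal J=[g]$. Note that $g+1\le\min(L,p_0)$. Otherwise $g=1$, a unit is the single row $j=0$, and we set $\mathcal J=\{0\}$. Split $[q_0]$ into $k$ blocks of equal size, and let $h_0,\ldots,h_{p_0-1}$ be the columns of a Hadamard matrix of order $p_0$.

For each unit, draw shared independent uniform sign vectors: a key $\xi\in\{\pm1\}^{q_0}$, masks $\mu_j\in\{\pm1\}^{q_0}$ for $j\in\mathcal J$, and $\chi\in\{\pm1\}^{p_0}$. For $j\in\mathcal J$, the writer forms $\zeta_j$ by multiplying each of the $k$ blocks of $\mu_j$ by one of the signs to be stored. Row $j$ of the unit is
\[
u_j=(\xi\,1\{j=0\},\ \zeta_j\,1\{j\in\mathcal J\}),\qquad w_j=\operatorname{diag}(\chi)h_j .
\]
Each unit is followed by a copy with the $u_j$ negated, so that we have a test file. Each unit and each copy is a separate cluster. For Newey--West they are separated by $L$ rows of zeros. Thus $F_b=2k_0F$, where $F$ is the sum over the $N$ units of
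\[
\sum_{j,j'}t_{jj'}(b^Tw_j)(b^Tw_{j'})u_ju_{j'}^T .
\]
Here $t_{jj'}=1-|j-j'|/L$ for Newey--West and $t_{jj'}=1$ otherwise. In all cases $t_{jj}=1$ and $1/2\le t_{jj'}\le1$.

\emph{The query.} Divide the $k$ blocks into batches of $r_0$. The reader selects a unit, whose variables we mark by a star, a row $j_*\in\mathcal J$, and a batch. Let $x\in\{\pm1\}^{r_0}$ be the signs stored there. Let $b$ be the sum of $w_j^*$ over the set $\{0,j_*\}$, so that $\norm b^2\le2p_0$. Let $a=(\xi^*,0)$. Let the columns of $A$ be the restrictions of $(0,\mu^*_{j_*})$ to the blocks of the batch. Then $\bar a=a/\sqrt{q_0}$ is a unit vector and $\bar A=\sqrt{k/q_0}\,A$ has orthonormal columns.

In the selected unit, $b^Tw_j^*$ equals $p_0$ for $j\in\{0,j_*\}$ and zero otherwise. Its contribution to $\bar A^TF\bar a$ is therefore $\sigma x$, where
\[
\sigma=t_{0j_*}\,p_0^2q_0/\sqrt k .
\]
It contributes $p_0^2q_0$ to $\bar a^TF\bar a$, and a matrix of norm $p_0^2q_0r_0/k\le p_0^2q_0$ to $\bar A^TF\bar A$.

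\emph{The other units.} Condition on the selected unit. The others are independent. For one of them write $e_j=b^Tw_j$, $\rho=\bar a^Tu_0$, and $v_j=\bar A^Tu_j$ for $j\in\mathcal J$. Each $w_j$ is a uniform sign vector, so $\E e_j^2=\norm b^2\le2p_0$ and $\E e_j^4\le12p_0^2$. The variable $\rho$ and the entries of the $v_j$ are independent of each other and of the $e_j$. They are symmetric, with variance one and fourth moment at most three. The contributions of this unit are as follows.
\begin{itemize}
\item To $\bar A^TF\bar a$, it adds $\rho e_0\sum_{j\in\mathcal J}t_{0j}e_jv_j$. This has mean zero and expected squared norm at most $12r_0gp_0^2$.
\item To $\bar a^TF\bar a$, it adds $\rho^2e_0^2$, with mean at most $2p_0$.
\item To $\bar A^TF\bar A$, it adds $\sum_{j,j'\in\mathcal J}t_{jj'}e_je_{j'}v_jv_{j'}^T$. This has mean $g\norm b^2I$, and each entry has second moment at most $12p_0^2\cdot3g^2$.
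\end{itemize}
Put $W=p_0(p_0q_0+N-1)$. Then $\E\,\bar a^TF\bar a\le2W$. Bounding the centered part of the third sum by its Frobenius norm, and using $r_0^2\le p_0q_0$, we get
\[
\E\norm{\bar A^TF\bar A}\le p_0^2q_0+2(N-1)gp_0+6r_0gp_0\sqrt{N-1}\le6gW .
\]
By Markov's inequality, with probability at least $9/10$,
\[
\bar a^TF\bar a\le60W,\qquad\norm{\bar A^TF\bar A}\le180gW,\qquad
\norm{\bar A^TF\bar a-\sigma x}^2\le360r_0g(N-1)p_0^2 .
\]

\emph{Decoding.} Apply Lemma~\ref{lem:read} with $\alpha^2=120k_0q_0W$ and $\gamma^2=360k_0(q_0/k)gW$, and divide its output by $2k_0q_0/\sqrt k$. Outside an event of probability $1/10+1/5$, the resulting vector $\hat v$ satisfies
\[
\frac{\norm{\hat v-\sigma x}}{\sigma\sqrt{r_0}}
\le C\eps\sqrt{\frac\kappa{r_0}}\Big(1+\frac{N-1}{p_0q_0}\Big)+C\frac{\sqrt{\kappa(N-1)}}{p_0q_0}
\le C(2c_0+\sqrt{c_0}).
\]
For small $c_0$ this gives \eqref{decode}. A uniformly chosen sign is thus read incorrectly with probability at most $1/10+1/5+1/16<2/5$. By Lemma~\ref{lem:index}, the size is at least
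\[
cN\kappa\ge c\min\{pq\sqrt{r\kappa}/\eps,\ p^2q^2\}.
\]
Finally, $\kappa\ge c\min\{r/\eps^2,\,Lq,\,pq\}$. The first two values give the first two terms of the lemma. The third gives the geometric mean of $rpq/\eps^2$ and $p^2q^2$, which is at least the smaller of them.
\end{proof}

\subsection{Bits Stored in Unfinished Groups}

\begin{lemma}\label{lem:open}
For Newey--West with $L\ge2r_0p_0$, the size is at least $c\min\{rpq/\eps^2,Lq\}$. For unsorted clusters, it is at least $c\,rpq/\eps^2$.
\end{lemma}

\begin{proof}
For Newey--West, let $N$ be the largest multiple of $r_0$ not exceeding $\min\{c_0r_0/\eps^2,\,L/(2p_0)\}$. The writer has vectors $x_{jl}\in\{\pm1\}^{q_0}$ for $j\in[p_0]$ and $l\in[N]$. For each one, the writer enters two consecutive rows with $w=\iota_j$, the first with $u=(x_{jl},0)$ and the second with $u=(-x_{jl},0)$. These pairs occupy the first $2p_0N\le L$ rows.

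The reader selects $j$, a coordinate $h\in[q_0]$, and a batch $l_1,\ldots,l_{r_0}$ from a fixed partition of $[N]$. Let $x$ be the vector of the $h$-th coordinates of $x_{jl_1},\ldots,x_{jl_{r_0}}$. For each $i\in[r_0]$, exactly $L$ rows after the pair for $(j,l_i)$, the reader enters a pair with $w=\iota_j$ and $u=(0,\iota_i),(0,-\iota_i)$. All other rows are zero. The result is a test file. Take $b=\iota_j$ and $a=(\iota_h,0)$, and let $A$ have columns $(0,\iota_i)$.

A sequence equal to $1$ and $-1$ at rows $i$ and $i+1$ has window sums $\iota_i-\iota_{i+L}$. Two distinct vectors of this form are orthogonal unless their starting rows differ by $L$, in which case their inner product is $-1$. Hence
\[
a^TF_ba=2N,\qquad A^TF_bA=2I,\qquad A^TF_ba=-x .
\]
Lemma~\ref{lem:read} recovers $x$ with error at most $10\eps\sqrt N\le\sqrt{r_0}/4$, with probability at least $4/5$. By \eqref{decode} and Lemma~\ref{lem:index}, the size is at least $cp_0q_0N$.

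For unsorted clusters, drop the constraint $N\le L/(2p_0)$ and place the reader's pairs after the writer's. Every row gets its own label, except that the first row of the reader's $i$-th pair shares the label of the first row of the pair for $(j,l_i)$. The last display holds with $x$ in place of $-x$, and the conclusion follows in the same way.
\end{proof}

\subsection{Proof of the Lower Bounds in Theorems~\ref{thm:ols} and~\ref{thm:general}}

Lemmas~\ref{lem:keys} and~\ref{lem:open} give the lower bound $cf$. For Newey--West, we take the larger of the two bounds when $L\ge2r_0p_0$. When $L<2r_0p_0$, we have $Lq\le2p^2q^2$, and Lemma~\ref{lem:keys} suffices.

It remains to obtain $cq^2$. Since $f\ge pq$, only 2SLS with $p\le q/2$ needs an argument. Let $h=\lfloor q/2\rfloor$. The writer encodes the signs in a matrix $B\in\{1,2\}^{h\times(q-h)}$, and we put
\[
\Gamma=\begin{pmatrix}I_h&-B\\0&I_{q-h}\end{pmatrix}.
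\]
The writer enters the first $h$ rows of $\lambda\Gamma$ as instruments, with zero regressors and outcomes. To read $B_{ij}$, the reader enters the remaining rows of $\lambda\Gamma$ with zero outcomes. Row $h+j$ has regressor vector $\iota_1$, another $p-1$ of the reader's rows have $\iota_2,\ldots,\iota_p$, and the rest have zero. The reader then adds two rows that share no group, with instrument vector $\iota_i$, zero regressors, and outcomes $1$ and $-1$.

We have $Z^Ty=0$, so $\hat\beta=0$ and only the last two rows have non-zero residuals. Formula \eqref{steer} holds with $G=2\iota_i\iota_i^T$ and with $J_p$ replaced by the regressor matrix of the first $q$ rows. Since $[\Gamma^{-1}]_{i,h+j}=B_{ij}$, a polynomial $\lambda$ gives $|\lambda^2\hat V_{11}-2B_{ij}^2|\le\eps$. The output of the sketch therefore identifies $B_{ij}$ with probability at least $9/10$, and Lemma~\ref{lem:index} gives the bound $cq^2$. \qed

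\end{document}
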